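# HOW MANY PREDICTORS MUST BE OBSERVED TOGETHER IN SUFFICIENT DIMENSION REDUCTION?

Claude

*Autonomous unpublished manuscript*

*Abstract:* Imputed versions of sliced inverse regression use only two predictors at a time, so they can be computed when no case is complete. We ask how many predictors must be observed together for the whole central subspace to be recoverable. Suppose that the $p$ predictors have an elliptical density, the structural dimension is at most $K\le p-2$, and the missingness depends only on the response. Under Carleman's moment condition, it suffices that every set of $K+2$ predictors is observed with positive probability given the response, whatever the link. Sets of $K+1$ do not suffice: for a single index, pairs can fail even when the predictors are uniform on a ball. The moment condition is also sharp. Over a class of elliptical laws defined by a log-convex bound on the moments, the required number is $K+2$ if Carleman's series diverges, and $p$ if it converges. For $p\ge 2K+1$ we give a spectral estimator based on nonparametric imputation, which also applies to normal scale mixtures. It is asymptotically normal under moment, positivity and slicing conditions, and it needs no coverage condition.

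*Key words and phrases:* Carleman's condition, central subspace, elliptical distribution, identifiability, missing at random, nonparametric imputation.

## 1. Introduction

The more variables a study records, the less likely it is that any one subject supplies all of them. This matters for sufficient dimension reduction (SDR), which is meant for regressions of a response $Y$ on many predictors $\mathbf x=(X_1,\ldots,X_p)^{\rm T}$. The target of SDR is the *central subspace* $\mathcal S_{Y|\mathbf x}$, the smallest subspace whose basis $\Gamma$ satisfies $Y\perp\!\!\!\perp\mathbf x\mid\Gamma^{\rm T}\mathbf x$ (Cook (1998)). Its dimension is the *structural dimension*. Sliced inverse regression (SIR, Li (1991)), sliced average variance estimation (SAVE, Cook and Weisberg (1991)) and directional regression (Li and Wang (2007)) estimate it from low-order moments of $\mathbf x$ given $Y$. They find all of it only under a coverage condition, which requires those moments to reveal every direction.

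Several authors have adapted these methods to missing predictors. Li and Lu (2008) used inverse probability weighting. Zhu, Wang and Zhu (2012) imputed $X_k$ and $X_kX_l$ by their conditional means given $Y$, and Yang and Wang (2019) reduced the dimension of the imputation step. Kim and Shin (2026) regularized available-case moments for block-missing data. Each proposal repairs the moments of a given method, and so targets the subspace that this method would find from complete data.

The nonparametric estimator of Zhu, Wang and Zhu (2012) has a striking feature: it never needs more than two predictors from the same subject. This raises a question about the central subspace itself. *How many predictors must be seen together before the data determine it, with no coverage condition?*

In this paper we answer the question for elliptical predictors, the standard setting for inverse regression. Let $K\le p-2$ be an upper bound on the structural dimension. There are three main findings.

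1. Under Carleman's moment condition, sets of $K+2$ predictors determine the central subspace, and indeed the joint law of $(\mathbf x,Y)$. Sets of $K+1$ can fail, even for bounded predictors.
2. There is no intermediate regime among the classes defined by log-convex moment bounds. If the bound does not imply Carleman's condition, nothing short of complete cases suffices. For example, a moment bound $E\exp(c\|\mathbf x\|^\alpha)<\infty$ gives the answer $K+2$ when $\alpha\ge1$, and $p$ when $\alpha<1$.
3. When $p\ge2K+1$, the identification is constructive and extends to normal scale mixtures. Under the regularity conditions of Section 3, imputation and two eigendecompositions give a root-$n$ estimator of the whole subspace. The elliptical generator need not be known or estimated.

We build on ideas from several sources. Zhu and Zeng (2006) and Zeng and Zhu (2010) recovered the central subspace from complete data by integral transforms, using the score of the predictor density. Pimentel-Alarcón, Boston and Nowak (2015) studied the recovery of a $K$-dimensional subspace from its projections onto sets of $K+1$ coordinates, and we use their device of sparse null vectors. In our problem these projections are not given, and Example 1 shows that the data on $K+1$ coordinates need not determine them.

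The role of Carleman's condition, and the use of compactly supported characteristic functions to show its necessity, come from work on the Cramér–Wold theorem (Bélisle, Massé and Ransford (1997), Cuesta-Albertos, Fraiman and Ransford (2007)). Those uniqueness theorems require directions that do not lie in an algebraic hypersurface. Ours all lie in $\{u:u_1\cdots u_p=0\}$ when no case is complete. Limits on learning from a few attributes per example were studied for Boolean functions by Ben-David and Dichterman (1998), and for linear predictors by Bullins, Hazan and Koren (2016).

Section 2 contains the identification results, and Section 3 the estimator. The counterexamples are in Section 4, and Section 5 lists what remains open. Proofs are collected in the Appendix.

## 2. Identification from Incomplete Cases

We first say what incomplete cases reveal. We then introduce the quantity from which the central subspace is recovered, and state its properties.

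### 2.1. Margins and missingness

Let $\delta_j=1$ if $X_j$ is observed, and $\delta_j=0$ otherwise. The response is always observed. Following Zhu, Wang and Zhu (2012), assume that

$$\boldsymbol\delta\perp\!\!\!\perp\mathbf x\mid Y.\tag{2.1}$$

For $S\subseteq\{1,\ldots,p\}$, write $\delta_S=\prod_{j\in S}\delta_j$ and $\pi_S(Y)=E(\delta_S\mid Y)$. We call the laws of $(\mathbf x_S,Y)$ with $|S|\le r$ the *margins of order $r$*.

If $\pi_S(Y)>0$ almost surely for all $|S|\le r$, the observed data determine these margins, because

$$E\{\xi(\mathbf x_S,Y)\mid Y\}=\frac{E\{\delta_S\,\xi(\mathbf x_S,Y)\mid Y\}}{\pi_S(Y)}.\tag{2.2}$$

Conversely, suppose that no subject has more than $r$ predictors observed. Two regressions with the same margins of order $r$ and the same missingness mechanism then produce identically distributed data.

Fix $K$ and a class of predictor distributions, and consider all regressions with predictors in this class and structural dimension at most $K$. Let $r^*$ be the least $r$ such that any two of them with the same margins of order $r$ have the same central subspace.

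Some bound on the dimension is indispensable. If $\mathbf x$ is spherical and $Y=\prod_j\operatorname{sign}(X_j)$, then $Y$ is independent of every proper subset of the predictors.

### 2.2. Inverse means at sparse frequencies

Let $\boldsymbol\mu$ and $\boldsymbol\Sigma$ be the mean and covariance of $\mathbf x$, and put $\mathbf z=\boldsymbol\Sigma^{-1/2}(\mathbf x-\boldsymbol\mu)$. The central subspace for $\mathbf z$ is $\mathcal S=\boldsymbol\Sigma^{1/2}\mathcal S_{Y|\mathbf x}$. Let $d$ be its dimension and $\mathcal N=\mathcal S^\perp$. Let $P$ and $Q$ be the orthogonal projections onto $\mathcal S$ and $\mathcal N$. Define

$$F(t,y)=E\{\mathbf 1(Y\le y)e^{{\rm i}t^{\rm T}\mathbf z}\},\qquad b(t,y)=E\{\mathbf 1(Y\le y)\,\mathbf z\,e^{{\rm i}t^{\rm T}\mathbf z}\}.$$

The vector $b(0,y)$ is the cumulative inverse mean of Zhu, Zhu and Feng (2010).

For a set $S$, let $\mathcal T_S=\{\boldsymbol\Sigma^{1/2}u: u_j=0\text{ for }j\notin S\}$. If $t\in\mathcal T_S$, the $l$-th coordinate of $\boldsymbol\Sigma^{1/2}b(t,y)$ involves only the predictors in $S\cup\{l\}$. Thus, for $|S|=K+1$, the values of $b$ on $\mathcal T_S$ are determined by the margins of order $K+2$.

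Under ellipticity, $b(t,y)$ is the sum of a vector in the complex span of $\mathcal S$ and an unknown multiple of $t$. We remove the second term by forming $b^{\rm T}Bt$ with $B$ skew-symmetric.

Give the real skew-symmetric $p\times p$ matrices the inner product $\langle B,C\rangle=\operatorname{tr}(B^{\rm T}C)/2$. Let $\nu_S$ be the standard normal law on the vectors supported on $S$, and $\omega$ the standard normal law on $\mathbb R$. Define a symmetric, nonnegative operator $\mathbf M$ on the skew-symmetric matrices by

$$\langle B,\mathbf MB\rangle=\sum_{|S|=K+1}\iint\big|b(\boldsymbol\Sigma^{1/2}u,y)^{\rm T}B\,\boldsymbol\Sigma^{1/2}u\big|^2\,d\nu_S(u)\,d\omega(y).\tag{2.3}$$

Take an orthonormal basis $B_1,B_2,\ldots$ of the range of $\mathbf M$, and set

$$\mathbf W=\sum_j B_jB_j^{\rm T}.\tag{2.4}$$

This $p\times p$ matrix is a linear function of the orthogonal projection onto the range of $\mathbf M$. In particular, it does not depend on the basis.

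### 2.3. Identification properties

We use the following conditions.

(1) The vector $\mathbf x$ has an elliptically contoured density and a finite covariance matrix. The central subspace exists and has dimension $d\le K$, where $1\le K\le p-2$.

(2) One of the following holds.

- (a) All moments of $\mathbf x$ are finite, and $\sum_{m\ge1}(E\|\mathbf x\|^m)^{-1/m}=\infty$.
- (b) The vector $\mathbf z$ is distributed as $\Lambda^{1/2}\mathbf g$, where $\mathbf g$ is standard normal and $\Lambda>0$ is independent of $\mathbf g$.

(3) $p\ge2K+1$.

Condition (2a) is Carleman's condition. It holds whenever $\|\mathbf x\|$ has an exponential moment. Condition (2b) admits heavy tails, such as those of the multivariate $t$.

**Theorem 1.** *Suppose that Conditions (1) and (2) hold.*

*(i) $\mathbf MB=0$ if and only if $(e^{\theta B}\mathbf z,Y)$ has the same law as $(\mathbf z,Y)$ for every real $\theta$.*

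*(ii) $\mathbf W=(p-d)P+dQ+\mathbf W_0$, where $\mathbf W_0=P\mathbf W_0P$ is positive semidefinite.*

*In particular, if Condition (3) also holds, $\mathcal S$ is spanned by the eigenvectors of $\mathbf W$ whose eigenvalues exceed $p/2$.*

Part (i) says that every one-parameter group of rotational symmetries of the full joint law can be recognized from $K+2$ predictors at a time. In part (ii), the eigenvalue gap is at least $p-2d$ for every link. Neither part requires knowing $d$.

**Theorem 2.** *Suppose that the law of $(\mathbf x,Y)$ satisfies Conditions (1) and (2a), or Conditions (1), (2b) and (3). Then no other law satisfying Condition (1) has the same margins of order $K+2$.*

Both the order and the moment condition are sharp. Let $L_0=1,L_1,L_2,\ldots$ be positive numbers with $L_m^2\le L_{m-1}L_{m+1}$. Let $\mathcal E\{L_m\}$ be the class of elliptical densities such that, for some $C$, $E\|\mathbf x\|^m\le C^mL_m$ for all $m\ge1$.

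**Theorem 3.** *Let $1\le K\le p-2$. For the class $\mathcal E\{L_m\}$,*

$$r^*=\begin{cases}K+2,&\text{if }\sum_{m\ge1}L_m^{-1/m}=\infty,\\[2pt] p,&\text{if }\sum_{m\ge1}L_m^{-1/m}<\infty.\end{cases}$$

The choice $L_m=(m!)^{1/\alpha}$ gives the laws with $E\exp(c\|\mathbf x\|^\alpha)<\infty$ for some $c>0$. This yields the transition at $\alpha=1$ described in Section 1.

**Remark 1.** For normal predictors, the unknown multiple of $t$ is ${\rm i}F(t,y)t$, and it can be subtracted. This is the identity behind Zhu and Zeng (2006). By (A.3) below, the remainder depends on $Qt$ only through a positive factor. Frequencies with $K$ nonzero coordinates, and hence margins of order $K+1$, are then enough. Theorem 3 shows that this saving is not available for elliptical laws in general.

**Remark 2.** Theorem 2 concerns only the margins. It therefore also applies when the missingness depends on $Y$ and on a set of always observed predictors, provided that each set of $K+2$ predictors is observed with positive conditional probability. One simply conditions on those predictors as well in (2.2).

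## 3. Estimation with Nonparametric Imputation

We observe $n$ independent subjects under (2.1), and partition the range of $Y$ into a collection $\mathcal I_n$ of slices. To estimate the mean of $\xi(\mathbf x_S,Y)$, replace each unavailable value of $\xi$ by the average of the available values in its slice, or by zero if there are none. Then average over all subjects, and call the result $\widehat E\xi$. This is the slicing version of the imputation in Zhu, Wang and Zhu (2012), applied to a larger family of functions.

**Estimation of $\mathbf M$:** Estimate $\boldsymbol\mu$ and $\boldsymbol\Sigma$ from $\widehat EX_k$ and $\widehat E(X_kX_l)$. For $u$ supported on a set of size $K+1$, put

$$\widehat\phi_0(u,y)=\widehat E\{\mathbf 1(Y\le y)e^{{\rm i}u^{\rm T}\mathbf x}\},\qquad \widehat\phi_l(u,y)=\widehat E\{\mathbf 1(Y\le y)X_le^{{\rm i}u^{\rm T}\mathbf x}\}.$$

Write $\widehat{\boldsymbol\phi}=(\widehat\phi_1,\ldots,\widehat\phi_p)^{\rm T}$. Obtain $\widehat{\mathbf M}$ from (2.3) by replacing $\boldsymbol\Sigma$ with $\widehat{\boldsymbol\Sigma}$, and $b$ with $\widehat{\boldsymbol\Sigma}^{-1/2}(\widehat{\boldsymbol\phi}-\widehat{\boldsymbol\mu}\widehat\phi_0)$. The omitted factor $e^{-{\rm i}u^{\rm T}\boldsymbol\mu}$ has modulus one and does not affect (2.3). If $\widehat{\boldsymbol\Sigma}$ is not positive definite, use the identity matrix in its place.

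**Estimation of $\mathcal S_{Y|\mathbf x}$:** Form $\widehat{\mathbf W}$ as in (2.4), using the eigenvectors of $\widehat{\mathbf M}$ whose eigenvalues exceed $n^{-1/4}$. Take the span of the eigenvectors of $\widehat{\mathbf W}$ whose eigenvalues exceed $p/2$, and multiply it by $\widehat{\boldsymbol\Sigma}^{-1/2}$. Call the result $\widehat{\mathcal S}_{Y|\mathbf x}$.

Two further conditions are needed. In them, $S$ ranges over the sets of size at most $K+2$, and conditioning on $\mathcal I_n$ means conditioning on the slice that contains $Y$.

(4) $E\|\mathbf x\|^4<\infty$, and $\pi_S(Y)\ge c>0$.

(5) The slices are nonrandom and satisfy:

- $n\min_{I\in\mathcal I_n}\Pr(Y\in I)/\log n\to\infty$;
- $E\{g(Y)\mid\mathcal I_n\}\to g(Y)$ in mean square for every square-integrable $g$;
- $E[\pi_S(Y)-E\{\pi_S(Y)\mid\mathcal I_n\}]^2=O(n^{-1})$.

Condition (5) holds if $Y$ takes finitely many values and each has its own slice. It also holds for $\lceil n^{1/2}\rceil$ slices of equal length if the $\pi_S$ are Lipschitz and $Y$ lies in a compact interval, with a density bounded above and away from zero. No smoothness of the regression is assumed.

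**Theorem 4.** *Under (2.1) and Conditions (1)–(5), with $p$ fixed and $n\to\infty$, we have $\Pr(\dim\widehat{\mathcal S}_{Y|\mathbf x}=d)\to1$. Moreover,*

$$\sqrt n\,\operatorname{vec}\big(P_{\widehat{\mathcal S}_{Y|\mathbf x}}-P_{\mathcal S_{Y|\mathbf x}}\big)$$

*converges in distribution to a centered, possibly singular, normal vector. Here $P_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$.*

## 4. Examples

The first two examples supply the lower bounds in Theorem 3, and are verified in the Appendix. The third concerns the linearity condition.

**Example 1.** Let $q=p-K+1\ge3$, and let $\mathbf x$ have density proportional to $(1-\|\mathbf x\|^2)^{q-3}$ on the unit ball. For signs $\epsilon_1,\ldots,\epsilon_q\in\{-1,1\}$, put

$$v=\sum_{j\le q}\epsilon_jX_j,\qquad R^2=1-\sum_{j>q}X_j^2.$$

Let $Y$ be binary, with

$$\Pr(Y=1\mid\mathbf x)=\frac12+\frac{v^4-2R^2v^2}{4q^2}\prod_{j>q}X_j.\tag{4.1}$$

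The signs produce $2^{q-1}$ different central subspaces, each of dimension $K$. All these regressions have the same margins of order $K+1$.

When $p=3$ and $K=1$, the predictors are uniform on the ball and $\Pr(Y=1\mid\mathbf x)=1/2+(v^4-2v^2)/36$. No method based on pairs of predictors can distinguish the four directions $(1,\pm1,\pm1)^{\rm T}$.

**Example 2.** Suppose that $\sum_m L_m^{-1/m}<\infty$. Then $\mathcal E\{L_m\}$ contains a spherical density that is positive almost everywhere and whose characteristic function vanishes outside a ball, of radius $A$ say. Let

$$Y=\cos(\boldsymbol\beta^{\rm T}\mathbf x)+\varepsilon,\qquad\min_j|\beta_j|>A,\tag{4.2}$$

where $\varepsilon$ is an independent standard normal error. The margins of order $p-1$ do not depend on $\boldsymbol\beta$. Thus every line not contained in a coordinate hyperplane is a possible central subspace for the same observed data.

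**Example 3.** Ellipticity cannot be weakened to the linearity condition of SIR, even for bounded predictors. Let the $X_j$ be independent and uniform on $[-1/2,1/2]$. Put $v=\sum_j\epsilon_jX_j$ for signs $\epsilon_j$, and $Y=\cos(2\pi v)+\varepsilon$. Exchangeability gives $E(X_j\mid v)=\epsilon_jv/p$, so the linearity condition holds. However, $v$ modulo one is uniform and independent of any $p-1$ predictors. The margins of order $p-1$ therefore carry no information about the signs.

## 5. A Brief Discussion

For elliptical predictors satisfying Carleman's condition, the number of predictors that must be observed together depends on the structural dimension and not on $p$. A study that permits a single index and records every triple of predictors loses no identifying information. A study that records only pairs can.

Several questions remain. Theorem 3 concerns classes of distributions, and an individual generator may behave better than its class, as the normal and the multivariate $t$ do. For normal scale mixtures we have proved only that $r^*\le K+2$ when $p\ge2K+1$, and we do not know whether $K+1$ is enough. Theorem 4 is a pointwise result for fixed $p$. The nonzero eigenvalues of $\mathbf M$ can be small, and we have not studied efficiency or finite-sample performance.

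## Appendix

We state the one external result needed for identification, prove four lemmas, and then prove the theorems.

The Denjoy–Carleman theorem (Rudin (1987, Theorem 19.11)) is as follows. Let $L_m$ be positive and log-convex, with $L_0=1$. The series $\sum L_m^{-1/m}$ and $\sum L_{m-1}/L_m$ converge or diverge together. Suppose they diverge, and let $g$ be a smooth function on $\mathbb R$ with $\sup|g^{(m)}|\le C^{m+1}L_m$ for all $m$. If all derivatives of $g$, including $g$ itself, vanish at one point, then $g\equiv0$.

Put $\kappa_m=E\|\mathbf z\|^m$. Under Condition (2a) this sequence is log-convex and $\sum\kappa_m^{-1/m}=\infty$. By the second form of the series, the theorem applies to $L_m=\kappa_{m+2}/\kappa_2$ as well as to $L_m=\kappa_m$.

We shall also use the identity

$$b(t,y)^{\rm T}Bt=-{\rm i}\,\frac{d}{d\theta}F(e^{\theta B}t,y)\Big|_{\theta=0}.\tag{A.1}$$

It shows that $b^{\rm T}Bt$ vanishes for all $(t,y)$ if and only if the law of $(\mathbf z,Y)$ is invariant under the rotations $e^{\theta B}$.

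**Lemma A.1.** Suppose that Condition (1) holds. There is a function $\sigma(s,\rho,y)$, with real and imaginary parts in $\mathcal S$, such that for $t\notin\mathcal S$ and skew-symmetric $B$,

$$b(t,y)^{\rm T}Bt=\sigma(Pt,\|Qt\|,y)^{\rm T}Bt.\tag{A.2}$$

Suppose that Condition (2) also holds, and fix $s\in\mathcal S$, $y\in\mathbb R$ and $\gamma\in\mathbb R^p$. If $\gamma^{\rm T}\sigma(s,\rho,y)=0$ for all large $\rho$, then this holds for all $\rho>0$.

**Proof of Lemma A.1.** Write $t=s+\rho e$, where $s\in\mathcal S$, $\rho>0$, and $e$ is a unit vector in $\mathcal N$. Put $V=e^{\rm T}\mathbf z$. Given $(P\mathbf z,Y)$, the vector $Q\mathbf z$ is spherical in $\mathcal N$. Hence the law of $(P\mathbf z,V,Y)$ does not depend on $e$, and

$$Pb=E\{\mathbf 1(Y\le y)e^{{\rm i}s^{\rm T}\mathbf z}P\mathbf z\cos(\rho V)\},\qquad Qb=\lambda\rho e,$$

where $\lambda={\rm i}E\{\mathbf 1(Y\le y)e^{{\rm i}s^{\rm T}\mathbf z}V\sin(\rho V)\}/\rho$. Therefore $b=\sigma+\lambda t$, with

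$$\sigma(s,\rho,y)=E\Big[\mathbf 1(Y\le y)e^{{\rm i}s^{\rm T}\mathbf z}\Big\{P\mathbf z\cos(\rho V)-{\rm i}sV^2\int_0^1\cos(a\rho V)\,da\Big\}\Big].$$

Since $t^{\rm T}Bt=0$, (A.2) follows.

Under (2a), the last display defines a smooth function of $\rho\in\mathbb R$. Its $m$-th derivative is bounded by $\kappa_{m+1}+\|s\|\kappa_{m+2}\le(1+\|s\|)\kappa_{m+2}$, so the Denjoy–Carleman theorem applies.

Under (2b), replace the indicator by $G_y(P\mathbf z)=\Pr(Y\le y\mid\mathbf z)$ and condition on $(\Lambda,P\mathbf z)$. This gives

$$\sigma(s,\rho,y)=E\big\{G_y(P\mathbf z)e^{{\rm i}s^{\rm T}\mathbf z}(P\mathbf z-{\rm i}\Lambda s)e^{-\Lambda\rho^2/2}\big\}.\tag{A.3}$$

As $E\Lambda=1$, this is the Laplace transform of a finite measure, evaluated at $\rho^2/2$. It is therefore analytic for $\rho>0$. $\square$

**Lemma A.2.** Under Condition (1), the real and imaginary parts of the vectors $\sigma(s,\rho,y)$, with $s\in\mathcal S$, $\rho>0$ and $y\in\mathbb R$, span $\mathcal S$.

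**Proof of Lemma A.2.** Otherwise some unit vector $\gamma\in\mathcal S$ has $\gamma^{\rm T}\sigma\equiv0$. Take a unit vector $e\in\mathcal N$, and let $B=\gamma e^{\rm T}-e\gamma^{\rm T}$. Then $\sigma^{\rm T}B=0$. By (A.2), continuity in $t$, and (A.1), the law of $(\mathbf z,Y)$ is invariant under rotations in the plane of $\gamma$ and $e$.

Put $U=\gamma^{\rm T}\mathbf z$, and let $D>0$ be the length of the projection of $\mathbf z$ onto this plane. Let $\mathbf z_0$ be the projection of $\mathbf z$ onto the orthogonal complement of the plane. Let $\mathbf z_1$ be its projection onto $\mathcal S\cap\gamma^\perp$, which is a function of $\mathbf z_0$.

By the invariance, $\Pr(Y\le y\mid\mathbf z)$ is almost surely a function $H(D,\mathbf z_0)$. By the definition of $\mathcal S$, it is also a bounded function $G(U,\mathbf z_1)$. Given $(D,\mathbf z_0)$, the variable $U$ has a positive density on $(-D,D)$. Hence, almost surely, $G(u,\mathbf z_1)=H(D,\mathbf z_0)$ for almost every $u\in(-D,D)$. It follows that

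$$\Pr(Y\le y\mid\mathbf z)=\limsup_{j\to\infty}\ j\int_0^{1/j}G(u,\mathbf z_1)\,du\quad\text{almost surely}.$$

The right side depends only on $\mathbf z_1$. Applying this for every rational $y$ gives $Y\perp\!\!\!\perp\mathbf z\mid\mathbf z_1$, which contradicts the minimality of $\mathcal S$. $\square$

**Lemma A.3.** Suppose that Conditions (1) and (2) hold. Let $B$ be skew-symmetric, with $b(t,y)^{\rm T}Bt=0$ for all $y$ and all $t\in\mathcal T_S$, $|S|=K+1$. Then $b(t,y)^{\rm T}Bt=0$ for all $(t,y)$, and $PBQ=0$.

**Proof of Lemma A.3.** We proceed in two steps.

*Step 1*: We locate lines of sparse frequencies on which $Pt$ is constant. The columns $a_1,\ldots,a_p$ of $\boldsymbol\Sigma^{1/2}$ form a basis of $\mathbb R^p$. Choose $T$ with $|T|=d$ such that the vectors $Pa_j$, $j\in T$, form a basis of $\mathcal S$. Then $P$ maps $\mathcal T_T$ bijectively onto $\mathcal S$. For each $j\notin T$ there is thus a unique $v_j\in\mathcal N$ with $v_j-a_j\in\mathcal T_T$. These $p-d$ vectors are linearly independent, and so form a basis of $\mathcal N$.

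Fix $s\in\mathcal S$, and let $t_0\in\mathcal T_T$ satisfy $Pt_0=s$. The line $t_0+\mathbb Rv_j$ lies in $\mathcal T_{T\cup\{j\}}$, and $Pt=s$ along it. For each $\rho>\|Qt_0\|$, it contains two distinct points with $\|Qt\|=\rho$.

*Step 2*: Fix $y$ and such a $\rho$. As $d+1\le K+1$, the hypothesis applies at both points. By (A.2), the linear form

$$t\mapsto\sigma(s,\rho,y)^{\rm T}Bt$$

vanishes at both, and hence at $v_j$ and $t_0$. The form is the same for every $j\notin T$. It therefore vanishes on the span of $t_0$ and all the $v_j$, which is $\mathcal N+\mathbb Rs$.

This holds for all large $\rho$. By Lemma A.1,

$$\sigma(s,\rho,y)^{\rm T}Bt=0\quad\text{for all }\rho>0\text{ and }t\in\mathcal N+\mathbb Rs.\tag{A.4}$$

Any $t$ belongs to $\mathcal N+\mathbb RPt$. The first assertion thus follows from (A.2) when $t\notin\mathcal S$, and from continuity when $t\in\mathcal S$. Taking $t\in\mathcal N$ in (A.4) and using Lemma A.2 gives $PBQ=0$. $\square$

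The next lemma is a Hilbert space version, for slicing, of the expansion of Cheng (1994).

**Lemma A.4.** Suppose that (2.1) and Conditions (4)–(5) hold, and that $|S|\le K+2$. Let $\xi=\xi(\mathbf x_S,Y)$ take values in a separable Hilbert space, with $E\|\xi\|^2<\infty$. Put $\eta=E(\xi\mid Y)$ and $\psi=\eta+\delta_S(\xi-\eta)/\pi_S(Y)$. Then

$$\widehat E\xi=n^{-1}\sum_{i=1}^n\psi_i+o_P(n^{-1/2}),\qquad E\psi=E\xi.$$

**Proof of Lemma A.4.** Drop the subscript $S$. Put $\pi_n=E(\delta\mid\mathcal I_n)$ and $\eta_n=E(\delta\xi\mid\mathcal I_n)/\pi_n$. By (2.1), $\eta_n=E(\pi\eta\mid\mathcal I_n)/\pi_n$. The mean-square convergence in Condition (5) extends to Hilbert-valued functions by finite-dimensional approximation. Since $c\le\pi_n\le1$, it follows that $\eta_n\to\eta$ in mean square.

Let $\widehat\pi_i$ be the fraction of available values in the slice of subject $i$. Chernoff's inequality, a union bound over the slices, and Condition (5) give

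$$\max_i|\widehat\pi_i^{-1}-\pi_{n,i}^{-1}|=o_P(1).$$

In particular, with probability tending to one every slice has an available value, and then

$$\widehat E\xi=n^{-1}\sum_i\{\eta_{n,i}+\delta_i(\xi_i-\eta_{n,i})/\widehat\pi_i\}.$$

Given all slice labels and all $\delta_i$, the terms $\delta_i(\xi_i-\eta_{n,i})$ are independent and centered. The sum of their conditional second moments has expectation at most $nE\|\xi\|^2$. Replacing $\widehat\pi_i$ by $\pi_{n,i}$ therefore costs $o_P(n^{-1/2})$.

What remains is the sample mean of $\psi_n=\eta_n+\delta(\xi-\eta_n)/\pi_n$. We have $\psi_n\to\psi$ in mean square. Also,

$$\|E\psi_n-E\xi\|=\|E\{(\eta_n-\eta)(1-\pi/\pi_n)\}\|\le c^{-1}\{E\|\eta_n-\eta\|^2\,E(\pi_n-\pi)^2\}^{1/2}=o(n^{-1/2}).$$

Finally, $E\psi=E\xi$ by (2.1). The sample mean of $\psi_n-\psi$ thus has mean $o(n^{-1/2})$ and variance $o(n^{-1})$, which proves the lemma. $\square$

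**Proof of Theorem 1.** The function $b$ is continuous in $t$ and right-continuous in $y$. The measures in (2.3) have full support on their respective spaces. Hence $\mathbf MB=0$ if and only if $B$ satisfies the hypothesis of Lemma A.3. That lemma and (A.1) prove (i).

By (A.2), every $B$ with $B=QBQ$ lies in the null space of $\mathbf M$. By Lemma A.3, every $B$ in that null space has $PBQ=0$. The range of $\mathbf M$ is therefore the orthogonal sum of $\{B:B=PBQ+QBP\}$ and a subspace of $\{B:B=PBP\}$.

Let $\{\gamma_j\}$ and $\{e_l\}$ be orthonormal bases of $\mathcal S$ and $\mathcal N$. The matrices $\gamma_je_l^{\rm T}-e_l\gamma_j^{\rm T}$ form an orthonormal basis of the first summand. Their contribution to (2.4) is

$$\sum_{j,l}(\gamma_j\gamma_j^{\rm T}+e_le_l^{\rm T})=(p-d)P+dQ.$$

The second summand contributes $\mathbf W_0$. This proves (ii). Under Condition (3) we have $d<p/2<p-d$, which gives the last assertion. $\square$

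**Proof of Theorem 2.** Use primes for a second law that satisfies Condition (1) and has the same margins of order $K+2$. An elliptical law is determined by its mean, its covariance and the law of one coordinate. The two laws of $\mathbf x$ therefore agree, both satisfy Condition (2), and $\mathbf M=\mathbf M'$.

Every $B=Q'BQ'$ lies in the null space of $\mathbf M'$. By Theorem 1(i), both $F$ and $F'$ are invariant under the rotations of $\mathcal N'$. Since $\dim\mathcal N'\ge2$, both depend on $t$ only through $P't$ and $\|Q't\|$.

Fix $y$, $s\in\mathcal S'$ and a unit vector $e\in\mathcal N'$, and put

$$\Delta(\rho)=F(s+\rho e,y)-F'(s+\rho e,y).$$

The functions $F$ and $F'$ agree on $\mathcal T_S$ for $|S|\le K+1$. Step 1 of the proof of Lemma A.3, applied to $\mathcal S'$, then shows that $\Delta(\rho)=0$ for all large $\rho$.

Under (2a) we have $\sup|\Delta^{(m)}|\le2\kappa_m$, so $\Delta\equiv0$ by the Denjoy–Carleman theorem. Under (2b) and (3), Theorem 1 gives $\mathcal S=\mathcal S'$. Conditioning as in (A.3) then shows that $\Delta$ is a Laplace transform in $\rho^2/2$, so again $\Delta\equiv0$. Thus $F=F'$, and the two joint laws coincide. $\square$

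**Proof of Theorem 3.** If the series diverges, every member of $\mathcal E\{L_m\}$ satisfies (2a), so $r^*\le K+2$ by Theorem 2. Also $r^*\le p$ always. It remains to verify Examples 1 and 2.

*Step 1: Example 1.* Log-convexity gives $L_m\ge L_1^m$, so every bounded elliptical density belongs to $\mathcal E\{L_m\}$. Since $v^2\le q$ and $q\ge3$, (4.1) defines a probability.

The right side of (4.1) is a polynomial in $v,X_{q+1},\ldots,X_p$. Its $K$ partial derivatives in these variables are linearly independent. Indeed, in a vanishing linear combination, the coefficient of $v^4$ rules out the last $K-1$ derivatives, and the derivative in $v$ is not zero. As the density is positive on the ball, the central subspace is spanned by $(\epsilon_1,\ldots,\epsilon_q,0,\ldots,0)^{\rm T}$ and the last $K-1$ coordinate vectors.

Let $|S|=K+1$. We show that $\Pr(Y=1\mid\mathbf x_S)$ does not depend on the signs. If $S$ omits some $j>q$, this probability is $1/2$ by symmetry in $X_j$. Otherwise $S$ consists of all $j>q$ and two indices $k,l\le q$. In that case write

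$$a=\epsilon_kX_k,\qquad a'=\epsilon_lX_l,\qquad v=a+a'+\zeta.$$

The vector $\mathbf x$ is distributed as the first $p$ coordinates of a uniform point on the unit sphere in $\mathbb R^{p+2q-4}$. Given $\mathbf x_S$, the other $3(q-2)$ coordinates of that point are uniform on a sphere of squared radius $R^2-a^2-a'^2$. The variable $\zeta$ is a signed sum of $q-2$ of them. Its conditional law is thus symmetric, does not depend on the signs, and has

$$E(\zeta^2\mid\mathbf x_S)=(R^2-a^2-a'^2)/3.$$

Consequently,

$$\begin{aligned}E(v^4-2R^2v^2\mid\mathbf x_S)&=(a+a')^2\{(a+a')^2-2a^2-2a'^2\}+E(\zeta^4-2R^2\zeta^2\mid\mathbf x_S)\\&=-(X_k^2-X_l^2)^2+E(\zeta^4-2R^2\zeta^2\mid\mathbf x_S).\end{aligned}$$

This does not depend on the signs. Hence $r^*\ge K+2$.

*Step 2: Example 2.* Suppose the series converges, so that the numbers $c_j=L_{j-1}/L_j$ are summable. Let $\Omega$ be the characteristic function of the uniform law on the unit ball. It is real and radial, and $|\Omega(x)|\le\min(1,C/\|x\|)$. Put

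$$g(x)=\Omega(x)^{2p}\prod_{j\ge1}\Omega(c_jx)^2.$$

This is the characteristic function of a sum of independent spherical vectors whose norm is at most $A=2p+2\sum_jc_j$. Thus $g$ is nonnegative, radial and real analytic, with $g(0)=1$. In particular, it is positive almost everywhere.

Bounding the first $m$ factors of the infinite product gives

$$\|x\|^mg(x)\le C^mL_m\,\Omega(x)^{2p},$$

and $\Omega^{2p}$ is integrable. The density $g/\int g$ therefore belongs to $\mathcal E\{L_m\}$. By Fourier inversion, its characteristic function vanishes outside the ball of radius $A$.

Let $\mathbf x$ have this density, and consider (4.2). If $u_j=0$ and $k$ is a nonzero integer, then $\|u+k\boldsymbol\beta\|\ge|\beta_j|>A$. Hence

$$E\exp({\rm i}u^{\rm T}\mathbf x+{\rm i}k\boldsymbol\beta^{\rm T}\mathbf x)=0.$$

So $\boldsymbol\beta^{\rm T}\mathbf x$ modulo $2\pi$ is uniform and independent of the predictors other than $X_j$. This holds for every $j$, so the margins of order $p-1$ do not depend on $\boldsymbol\beta$. Since the density is positive almost everywhere, the central subspace is $\operatorname{span}(\boldsymbol\beta)$. Hence $r^*=p$. $\square$

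**Proof of Theorem 4.** For each $S$ with $|S|=K+1$, consider the Hilbert space of complex functions of $(u,y)$ that are square integrable for the finite measure $(1+\|u\|^2)\,d\nu_S\,d\omega$. The random functions

$$\mathbf 1(Y\le y)e^{{\rm i}u^{\rm T}\mathbf x}\quad\text{and}\quad\mathbf 1(Y\le y)X_le^{{\rm i}u^{\rm T}\mathbf x}$$

belong to this space, and their norms have finite second moments. Each involves at most $K+2$ predictors.

Apply Lemma A.4 to these functions, and to $X_k$ and $X_kX_l$. By the central limit theorem in Hilbert space, the estimators of all their means are jointly asymptotically normal at rate $n^{-1/2}$.

The operator $\mathbf M$ is a bounded quadratic expression in the function-valued means, with coefficients that are smooth in $(\boldsymbol\mu,\boldsymbol\Sigma)$. By the delta method, $(\widehat{\mathbf M},\widehat{\boldsymbol\Sigma})$ is asymptotically normal at the same rate. With probability tending to one, the threshold $n^{-1/4}$ therefore retains exactly $\operatorname{rank}(\mathbf M)$ eigenvalues.

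The spectral projection for a separated group of eigenvalues is a smooth function of a symmetric matrix, and (2.4) is linear in that projection. Thus $(\widehat{\mathbf W},\widehat{\boldsymbol\Sigma})$ is asymptotically normal about $(\mathbf W,\boldsymbol\Sigma)$.

By Theorem 1, $p/2$ strictly separates the $d$ largest eigenvalues of $\mathbf W$ from the others. Hence $\dim\widehat{\mathcal S}_{Y|\mathbf x}=d$ with probability tending to one. Near $(\mathbf W,\boldsymbol\Sigma)$, the projection onto $\widehat{\mathcal S}_{Y|\mathbf x}$ is a smooth function of $(\widehat{\mathbf W},\widehat{\boldsymbol\Sigma})$, and its value at $(\mathbf W,\boldsymbol\Sigma)$ is $P_{\mathcal S_{Y|\mathbf x}}$. A final application of the delta method gives the result. $\square$
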